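\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Sharpness-Aware Minimization:\\ A Short Proof of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unified SAM interpolates between Sharpness-Aware Minimization (SAM) and its unnormalized version. Oikonomou and Loizou showed that, for Polyak--{\L}ojasiewicz (PL) objectives under the Expected Residual condition, it converges linearly to a neighborhood of the optimal value. We give a short proof of their theorem. Completing the square in the smoothness inequality reduces the progress of a step to a single distance, and one application of Cauchy--Schwarz compares this distance for SAM and for SGD. No separate estimates of the bias or the second moment of the SAM direction are needed. The proof recovers the original constants and permits a step size at least twice as large. The guarantees for decreasing step sizes and for general non-convex functions follow from the same lemma. Like the original proof, ours uses a Lipschitz constant of the sampled gradient. An example shows that, for general non-uniform sampling, the largest smoothness constant of the components cannot take its place.
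\end{abstract}

\section{Introduction}

We study the minimization of an average of losses,
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $\nabla f_i$ is $L_i$-Lipschitz and $f$ has a finite minimum value $f^*$. We write $L_{\max}=\max_i L_i$.

Sharpness-Aware Minimization \citep{foret} modifies stochastic gradient descent (SGD) by evaluating the sampled gradient $g$ after an ascent step of fixed length. In the unnormalized version, USAM \citep{af}, the ascent step is a fixed multiple of the sampled gradient. \citet{ol} combined the two rules into
\begin{equation}\label{eq:sam}
x^{t+1}=x^t-\gamma_t\, g\!\left(x^t+\rho_t\Big(1-\lambda+\frac{\lambda}{\|g(x^t)\|}\Big)g(x^t)\right),\qquad \lambda\in[0,1].\tag{Unified SAM}
\end{equation}
The choice $\lambda=1$ gives SAM, and $\lambda=0$ gives USAM. Their main result, Theorem~3.2 of that paper, is a linear rate for PL functions that does not require bounded variance.

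Their proof treats the linear and quadratic terms of the smoothness inequality separately. One lemma bounds the correlation of the SAM direction with $\nabla f$, and another bounds its second moment. Recombining the estimates produces four step size restrictions, which must then be compared. We know of no other proof of the theorem.

Our proof keeps the two terms together. The quadratic upper model of $f$ at $x$ depends on the next iterate only through its distance to the point $x-\nabla f(x)/L$. For an SGD step, the mean square of this distance can be computed exactly. A SAM step lands close to the SGD step that uses the same sample, so the triangle inequality transfers the computation to SAM.

\paragraph{Main Contributions.}\mbox{}

\smallskip\noindent
\textbf{$\diamond$ A short proof for PL functions.}
Theorem~\ref{thm:pl} gives the result of \citet{ol} with a larger range of step sizes and a neighborhood that is no larger. The complete proof consists of Lemma~\ref{lem:step} and Appendix~\ref{app:pl}. It invokes no earlier convergence result. Table~\ref{tab:compare} compares the two arguments.

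\smallskip\noindent
\textbf{$\diamond$ Further guarantees from the same lemma.}
We recover the $O(1/t)$ rate for decreasing step sizes and the non-convex iteration complexity. A different substitution in the lemma reduces the PL neighborhood from $O(\gamma+\rho)$ to $O(\gamma+\rho^2)$.

\smallskip\noindent
\textbf{$\diamond$ The smoothness constant under arbitrary sampling.}
The original proof uses, without stating it as a hypothesis, that $g$ is $L_{\max}$-Lipschitz. This is true for uniform mini-batches and for the importance sampling proposed in that paper. For other samplings the printed statement can fail (Example~\ref{ex:counter}). We therefore work with a Lipschitz constant $L$ of $g$, which covers every case in which the original proof applies.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{ol} & This paper\\
\midrule
Estimates on the SAM direction & correlation, second moment & one distance\\
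Treatment of cross terms & Young, four times & Cauchy--Schwarz, once\\
Step size restrictions in the proof & four, with two comparisons & one\\
Largest step size & $\gamma^*$ & at least $2\gamma^*$\\
Contraction factor & $1-\gamma\mu$ & $1-\gamma\mu$\\
\bottomrule
\end{tabular}
\caption{The two proofs of linear convergence for PL functions.}
\label{tab:compare}
\end{table}

\section{Unified SAM and the Sampling Model}

We use the arbitrary sampling model of \citet{gower}. At each iteration a fresh, independent copy of a random vector $v\in\R^n$ with $\E v_i=1$ is drawn, and
\[
g(x)=\frac1n\sum_{i=1}^n v_i\nabla f_i(x),\qquad\text{so that}\qquad \E g(x)=\nabla f(x).
\]
Both gradient evaluations of an iteration use the same $v$. The starting point $x^0$ is deterministic and $\gamma_t,\rho_t\ge0$. If $g(x^t)=0$, we read $g(x^t)/\|g(x^t)\|$ as zero. In upper bounds on step sizes, $1/0$ means $\infty$. The standard examples are the following.
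\begin{enumerate}
\item \textbf{Single element sampling.} With probability $p_i>0$, take $g=\nabla f_i/(np_i)$. Uniform sampling has $p_i=1/n$, and importance sampling has $p_i=L_i/\sum_j L_j$.
\item \textbf{$\tau$-nice sampling.} Take $g=\frac1\tau\sum_{i\in S}\nabla f_i$ for a uniformly random set $S$ of size $\tau$. The case $\tau=n$ is the deterministic method.
\end{enumerate}

\section{Convergence Analysis}

This section states the results. All proofs are in the Supplementary Material. Throughout,
\[
\Delta(x)=f(x)-f^*,\qquad \delta_t=\E\Delta(x^t).
\]

\subsection{Main Assumptions}

The noise model is the condition of \citet{kr}, for which we keep the name used by \citet{ol}.

\begin{assumption}[Expected Residual]\label{as:er}
There are $A,B,C\ge0$ such that, for every $x$,
\begin{equation}\label{eq:er}
\E\|g(x)\|^2\le 2A\Delta(x)+B\|\nabla f(x)\|^2+C.\tag{ER}
\end{equation}
\end{assumption}

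\begin{assumption}[Smoothness]\label{as:smooth}
Almost surely, $g$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

By averaging, $\nabla f$ is then $L$-Lipschitz too. For $\tau$-nice, uniform and importance sampling, Assumption~\ref{as:smooth} holds automatically with $L=L_{\max}$, because an average of some of the $L_i$ is a Lipschitz constant of $g$. Section~\ref{sec:sampling} discusses other samplings. Both assumptions are in force in Sections~\ref{sec:pl} and~\ref{sec:nc}.

\subsection{PL functions}\label{sec:pl}

For $\mu>0$, the function $f$ is \emph{$\mu$-PL} if $\|\nabla f(x)\|^2\ge2\mu\Delta(x)$ for every $x$; see \citet{kns}.

\begin{theorem}\label{thm:pl}
Let $f$ be $\mu$-PL and put $K=B+A/\mu$. Run \ref{eq:sam} with constant parameters such that
\begin{equation}\label{eq:cond}
L\rho+LK\big[\gamma+2\rho(1-\lambda)^2\big]\le1.
\end{equation}
Then, for all $t\ge0$,
\begin{equation}\label{eq:rate}
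\delta_t\le(1-\gamma\mu)^t\delta_0+N',\qquad
N'=\frac{L(1+\gamma L^2\rho)}{\mu}\Big(\frac{C\gamma}{2}+\rho\big[\lambda^2+C(1-\lambda)^2\big]\Big).
\end{equation}
In particular, if
\[
\rho\le\rho^*=\frac{\mu}{L\big(\mu+2[B\mu+A](1-\lambda)^2\big)},\qquad
\gamma\le\gamma^*(\rho)=\frac{\mu-L\rho\big(\mu+2[B\mu+A](1-\lambda)^2\big)}{2L(B\mu+A)\big[2L^2\rho^2(1-\lambda)^2+1\big]},
\]
then
\[
\delta_t\le(1-\gamma\mu)^t\delta_0+N,\qquad
N=\frac{L}{\mu}\Big(C\gamma+\rho(1+2\gamma L^2\rho)\big[\lambda^2+C(1-\lambda)^2\big]\Big).
\]
\end{theorem}

With $L=L_{\max}$, the second assertion is Theorem~3.2 of \citet{ol}, with identical constants.

The ingredients of the proof have a history. At step size $1/L$, the completed square is the usual starting point for gradient descent with errors \citep{fs}. Absorbing $A$ into $B$ is the argument by which PL turns weak growth into strong growth \citep{vbs}. Deterministic SAM is treated as an inexact gradient method by \citet{khanh}, \citet{al} and \citet{olb}. The closest short argument is Lemma~1 of \citet{al}, which bounds the effect of replacing $\nabla f$ by a direction $h$ by $\frac\gamma2\|h-\nabla f\|^2$. With stochastic gradients, that estimate leaves a noise floor that does not vanish as $\gamma,\rho\to0$. We avoid this by comparing $h$ with the sampled gradient inside the completed square.

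Among stochastic results, the biased SGD frameworks of \citet{as} and \citet{zoo} take separate first and second moment bounds as input. Applying them to SAM thus requires estimates like those of the original proof. The analysis of \citet{ola} concerns USAM with convex components.

The same proof also gives a neighborhood that is quadratic in $\rho$.

\begin{corollary}\label{cor:square}
Let $f$ be $\mu$-PL and $K=B+A/\mu$. If $2K\big[L\gamma+4L^2\rho^2(1-\lambda)^2\big]\le1$, then
\[
\delta_t\le(1-\gamma\mu)^t\delta_0+\frac{LC\gamma+4L^2\rho^2\big[\lambda^2+C(1-\lambda)^2\big]}{\mu}.
\]
\end{corollary}

For $\lambda=1$ this places no restriction on $\rho$. Error terms of order $\rho^2$ were obtained under bounded variance by \citet{sy}. They are unavoidable even for deterministic SAM on a quadratic \citep[Theorem~7]{al}.

Next we recover Theorem~3.5 of \citet{ol}, with $\gamma^*$ evaluated at the current radius.

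\begin{theorem}\label{thm:dec}
Let $f$ be $\mu$-PL. With $\rho_t=\min\{\frac1{2t+1},\rho^*\}$ and $\gamma_t=\min\{\frac{2t+1}{\mu(t+1)^2},\gamma^*(\rho_t)\}$, we have $\delta_t=O(1/t)$.
\end{theorem}

\subsection{General non-convex functions}\label{sec:nc}

Without the PL condition, the one-step lemma controls the smallest expected gradient norm.

\begin{proposition}\label{prop:nc}
Put $\sigma^2=2A\delta_0+C$. If $\gamma>0$ and $L\rho+LB[\gamma+2\rho(1-\lambda)^2]\le1$, then for $T\ge1$,
\[
\min_{0\le t<T}\E\|\nabla f(x^t)\|^2\le\frac{2\delta_0}{\gamma T}
+L(1+\gamma L^2\rho)\Big(\sigma^2\gamma+2\rho\big[\lambda^2+\sigma^2(1-\lambda)^2\big]\Big).
\]
\end{proposition}

The corresponding Proposition~3.6 of \citet{ol} uses the weighted telescoping of \citet{kr}, and its bound contains a factor exponential in $T$. We use a direct induction, in which that factor does not arise.

\begin{theorem}\label{thm:nc}
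Let $\varepsilon>0$ and $T\ge1$. Suppose that
\begin{align*}
\rho&\le\min\Big\{\frac1{4L},\ \frac1{8BL(1-\lambda)^2},\ \frac1{\sqrt T},\ \frac{\varepsilon^2}{12L[\lambda^2+C(1-\lambda)^2]}\Big\},\\
0<\gamma&\le\min\Big\{\frac1{8BL},\ \frac1{6LA(1-\lambda)^2\sqrt T},\ \frac1{\sqrt{6ALT}},\ \frac{\varepsilon^2}{12LC}\Big\},
\end{align*}
and $T\ge12\delta_0/(\gamma\varepsilon^2)$. Then $\min_{0\le t<T}\E\|\nabla f(x^t)\|\le\varepsilon$.
\end{theorem}

These are the step size restrictions of \citet[Theorems~3.7 and~C.4]{ol}, with two of the six bounds on $\gamma$ removed. For the largest admissible $\gamma$, the condition on $T$ becomes
\[
T\ge\frac{\delta_0L}{\varepsilon^2}\max\Big\{96B,\ \frac{5184LA^2(1-\lambda)^4\delta_0}{\varepsilon^2},\ \frac{864\delta_0A}{\varepsilon^2},\ \frac{144C}{\varepsilon^2}\Big\},
\]
which is their iteration count with two entries of the maximum removed.

\subsection{Non-uniform sampling}\label{sec:sampling}

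For any bounded sampling vector, Assumption~\ref{as:smooth} holds with $L=\operatorname{ess\,sup}\frac1n\sum_i|v_i|L_i$. For single element sampling this is $L=\max_iL_i/(np_i)$, which importance sampling minimizes. Lemmas~A.6 and~A.7 of \citet{ol} use $L_{\max}$ as the Lipschitz constant of $g$ for every sampling. The following example shows that their Theorem~3.2 is false in that generality, so no proof can cover it.

\begin{example}\label{ex:counter}
Let $d=1$, $n=100$ and $f_i(x)=x^2/2$, so that $\mu=L_{\max}=1$. Use single element sampling with $p_1=0.0001$ and $p_i=0.0101$ for $i\ge2$. Then $g(x)=sx$, where $s=100$ with probability $10^{-4}$ and $s=100/101$ otherwise. Since $\E s^2<2$, \eqref{eq:er} holds with $(A,B,C)=(0,2,0)$.

Take $\lambda=0$ and $\rho=\gamma=1/10$. Computed with $L_{\max}$ in place of $L$, the constants are $\rho^*=1/5$, $\gamma^*(\rho)=25/204>1/10$ and $N=0$. The predicted bound is $\delta_t\le0.9^t\delta_0$. However, $x^{t+1}=\big(1-\gamma s(1+\rho s)\big)x^t$, and the multiplier equals $-109$ when $s=100$. Hence $\delta_{t+1}\ge10^{-4}\cdot109^2\,\delta_t=1.1881\,\delta_t$, and $\delta_t\to\infty$ whenever $x^0\ne0$.
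\end{example}

\section{Conclusion}

Linear convergence of Unified SAM follows from comparing a SAM step with an SGD step inside one completed square. The comparison uses the length of the ascent step and never its direction. The results therefore hold for every perturbation of at most that length. For the same reason, they say nothing about why the ascent direction helps generalization.

\appendix
\part*{Supplementary Material}

Appendix~\ref{app:prelim} proves the one-step lemma, and Appendix~\ref{app:pl} deduces the main theorem. The remaining subsections prove the additional results.

\section{Technical Preliminaries}\label{app:prelim}

We use the standard inequality for a function with $L$-Lipschitz gradient,
\begin{equation}\label{eq:smooth}
\big|f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big|\le\tfrac L2\|y-x\|^2 .
\end{equation}

\begin{lemma}[One step]\label{lem:step}
Fix $x$ and put $u=\nabla f(x)$. Let $g,h$ be random vectors and let $K,c,r,a,b\ge0$ be numbers such that
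\[
\E g=u,\qquad \E\|g\|^2\le K\|u\|^2+c,\qquad \|h-g\|\le r(a\|g\|+b)\ \text{ a.s.}
\]
For $\gamma\ge0$, put $\eta=L\gamma$ and $w=\eta+2ra^2$. If $r+Kw\le1$, then
\[
\E f(x-\gamma h)\le f(x)-\frac\gamma2\|u\|^2+\frac\gamma2R(c),\qquad R(c)=(1+\eta r)(wc+2rb^2).
\]
\end{lemma}

\begin{proof}
Completing the square in \eqref{eq:smooth} gives
\begin{equation}\label{eq:square}
2L\big[f(x-\gamma h)-f(x)\big]\le\|u-\eta h\|^2-\|u\|^2 .
\end{equation}
By the triangle inequality, followed by Cauchy--Schwarz with weights $1,\frac{\eta r}2,\frac{\eta r}2$,
\[
\|u-\eta h\|^2\le\big(\|u-\eta g\|+\eta ra\|g\|+\eta rb\big)^2
\le(1+\eta r)\Big[\|u-\eta g\|^2+2\eta ra^2\|g\|^2+2\eta rb^2\Big].
\]
Since $\E g=u$ and $Kw\le1-r$, the expectation of the last bracket is
\[
(1-2\eta)\|u\|^2+\eta w\E\|g\|^2+2\eta rb^2\le(1-\eta-\eta r)\|u\|^2+\eta(wc+2rb^2).
\]
As $(1+\eta r)(1-\eta-\eta r)\le1-\eta$, we obtain $\E\|u-\eta h\|^2\le(1-\eta)\|u\|^2+\eta R(c)$. Insert this in the expectation of \eqref{eq:square} and divide by $2L$.
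\end{proof}

\section{Proofs of the main results}

We apply Lemma~\ref{lem:step} conditionally on $x=x^t$, with $g=g(x^t)$ and with $h$ the sampled gradient at the perturbed point. The perturbation has length at most $\rho((1-\lambda)\|g\|+\lambda)$. By Assumption~\ref{as:smooth}, the hypothesis on $\|h-g\|$ therefore holds with
\begin{equation}\label{eq:rab}
(r,a,b)=(L\rho,\ 1-\lambda,\ \lambda).
\end{equation}
All the results are trivial for constant $f$, so we assume that $f$ is not constant.

\subsection{Proof of Theorem~\ref{thm:pl}}\label{app:pl}

\begin{proof}
By PL and \eqref{eq:er}, $\E\|g(x)\|^2\le K\|\nabla f(x)\|^2+C$. Condition \eqref{eq:cond} says that $r+Kw\le1$, and $R(C)=2\mu N'$. Hence Lemma~\ref{lem:step} and PL give
\begin{equation}\label{eq:rec}
\delta_{t+1}\le(1-\gamma\mu)\delta_t+\gamma\mu N'.
\end{equation}

To iterate this we need $\gamma\mu\le1$. Inequality \eqref{eq:smooth} and PL give, for every $x$,
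\[
0\le\Delta\big(x-\tfrac1L\nabla f(x)\big)\le\big(1-\tfrac\mu L\big)\Delta(x),\qquad
\Delta\big(x+\tfrac1L\nabla f(x)\big)\ge\big(1+\tfrac\mu L\big)\Delta(x).
\]
Since $\Delta\not\equiv0$, the first shows that $\mu\le L$. The second shows that $\Delta$ is unbounded, and then so is $\nabla f$ by PL.\footnote{Both facts are well known; for the second see, for example, \citet[Appendix~C]{retro}.} Thus $\|\nabla f(x)\|^2\le\E\|g(x)\|^2\le K\|\nabla f(x)\|^2+C$ forces $K\ge1$. Now \eqref{eq:cond} gives $\gamma\mu\le\gamma L\le1$, and \eqref{eq:rate} follows from \eqref{eq:rec} by induction.

Finally, \eqref{eq:cond} rearranges to $\gamma\le2[2L^2\rho^2(1-\lambda)^2+1]\,\gamma^*(\rho)$, so it holds whenever $0\le\gamma\le\gamma^*(\rho)$. Since $\gamma L\le1$ and $L\rho\le1$, we have $1+\gamma L^2\rho\le2$, and so $N'\le N$ term by term.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:square}}

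\begin{proof}
Replace \eqref{eq:rab} by $(r,a,b)=(\frac12,\,2L\rho(1-\lambda),\,2L\rho\lambda)$, which leaves $ra$ and $rb$ unchanged. The hypothesis of the corollary is then $r+Kw\le1$. The preceding proof gives $\eta\le1$ and $\delta_t\le(1-\gamma\mu)^t\delta_0+R(C)/(2\mu)$, where now
\[
R(C)=\big(1+\tfrac\eta2\big)\Big(LC\gamma+4L^2\rho^2\big[\lambda^2+C(1-\lambda)^2\big]\Big).
\]
The first factor is at most $2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}

\begin{proof}
We use the telescoping argument of \citet{kns} and \citet{gower}. Each pair $(\rho_t,\gamma_t)$ satisfies \eqref{eq:cond}, so \eqref{eq:rec} holds with the parameters of step $t$. Its last term is $O(t^{-2})$. Since $\gamma^*(\rho_t)\to1/(2LK)>0$, we have $1-\gamma_t\mu=t^2/(t+1)^2$ for all large $t$. For these $t$, it follows that $(t+1)^2\delta_{t+1}\le t^2\delta_t+O(1)$. Summing gives $t^2\delta_t=O(t)$.
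\end{proof}

\subsection{Proof of Proposition~\ref{prop:nc}}

\begin{proof}
Let $m=\min_{0\le t<T}\E\|\nabla f(x^t)\|^2$. The claim is that $m\le R(\sigma^2)+2\delta_0/(\gamma T)$, so we may assume $m>R(\sigma^2)$. Apply Lemma~\ref{lem:step} with $K=B$ and $c=2A\Delta(x^t)+C$. Since $R$ is affine, taking expectations gives
\[
\delta_{t+1}\le\delta_t-\tfrac\gamma2\big[m-R(2A\delta_t+C)\big],\qquad 0\le t<T.
\]
If $\delta_t\le\delta_0$, the bracket is at least $m-R(\sigma^2)>0$, and so $\delta_{t+1}\le\delta_0$ as well. By induction, $0\le\delta_T\le\delta_0-\frac{\gamma T}2\big[m-R(\sigma^2)\big]$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nc}}

\begin{proof}
We keep the notation \eqref{eq:rab}, with $\eta=L\gamma$ and $m$ as above. Proposition~\ref{prop:nc} applies, because $r+B\eta+2Bra^2\le\frac14+\frac18+\frac14<1$. By hypothesis, each of $\eta C$, $r(\lambda^2+Ca^2)$ and $\delta_0/(\gamma T)$ is at most $\varepsilon^2/12$, and each of $A\eta$ and $Ara^2$ is at most $1/(6\gamma T)$. Consequently,
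\[
\max\big\{\eta\sigma^2,\ r(\lambda^2+\sigma^2a^2)\big\}\le\frac{\varepsilon^2}{12}+\frac{\varepsilon^2}{36}=\frac{\varepsilon^2}{9}.
\]
If $\eta\le4$, then $\eta r\le1$, and the proposition gives $m\le\frac{\varepsilon^2}6+2\cdot\frac{3\varepsilon^2}9<\varepsilon^2$. If $\eta>4$, then $B<\frac12$, and \eqref{eq:er} at $x^0$ gives $m\le\|\nabla f(x^0)\|^2\le2\sigma^2\le\eta\sigma^2<\varepsilon^2$. In both cases Jensen's inequality yields $\min_{0\le t<T}\E\|\nabla f(x^t)\|\le\sqrt m\le\varepsilon$.
\end{proof}

\end{document}
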